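\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\DeclareMathOperator*{\av}{\bf E}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\pE}{\widetilde{\mathbf E}}
\newcommand{\rea}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\calP}{\mathcal P}
\newcommand{\calR}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\prBPP}{\mathsf{prBPP}}
\newcommand{\prP}{\mathsf{prP}}
\newenvironment{proofof}[1]{\begin{trivlist}\item{\bf Proof of #1:~~}}{\qed\end{trivlist}}

\begin{document}

\title{Approximating the Volume of a Projected Spectrahedron\\
is Complete for Promise-BPP}
\author{Claude}
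\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether volume algorithms can be made deterministic when the convex
body is written out explicitly. For projections of spectrahedra, given with an
inner and an outer ball, we show that this is possible exactly when all of
promise-BPP can be derandomized. For every fixed $\delta\in(0,1)$,
approximating the volume in dimension $n$ within any factor between $2$ and
$\exp(n^{1-\delta})$ is complete for promise-BPP under deterministic
polynomial-time reductions. For projections of polytopes, the same holds under
quasi-polynomial-time reductions. Both results also hold, without projections,
for approximating the mean width to inverse-polynomial accuracy. The main step
is a polynomial-size semidefinite relaxation of an arbitrary Boolean circuit
in which errors are not amplified from one gate to the next.
\end{abstract}

\begin{keyword}
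Volume computation, Derandomization, Polytopes, Spectrahedra, Sampling.
\end{keyword}

\maketitle

\section{Introduction}

Estimating the volume of a convex body is a standard example of the power of
randomness. Dyer, Frieze and Kannan~\cite{DFK} solved the problem in
polynomial time with a random walk. In contrast, a deterministic algorithm
that makes polynomially many membership queries must err by an exponential
factor~\cite{Elekes,BF}. This lower bound disappears when the algorithm can
read the constraints that define the body.

Explicit constraints are known to help with sampling. The Dikin walk of Kannan
and Narayanan~\cite{KN} uses them to choose its steps in a polytope, and
Narayanan~\cite{Narayanan} extended the walk to semidefinite constraints;
see~\cite{CK,GSTY} for recent samplers of this kind. Sachdeva and
Vishnoi~\cite{SV} gave a short analysis of the Gaussian Dikin walk, in which
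the Metropolis filter is controlled by a few polynomials of degree at most
four in the random step. This makes it natural to hope that, for explicit
bodies, the randomness can be removed.

Whether it can is a long-standing question~\cite{Dadush,BR}. The deterministic
literature contains approximation schemes for special polytopes~\cite{GS,GN},
and coarser estimates for general ones~\cite{BR,GaussLS}. A general
derandomization of polynomial time would settle the question, but volume has
so much structure that it might be far easier than that.

We show that it is no easier, once the description of the body may use
auxiliary variables. Every randomized polynomial-time decision procedure can
be turned, deterministically, into a single volume estimate. To our knowledge,
no such completeness result was known for volume approximation.

\subsection{Spectrahedra and Their Projections}

A \emph{spectrahedron} is a set
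\[
S=\Big\{v\in\rea^N : A_0+\sum_{i=1}^N v_iA_i\succeq0\Big\},
\]
where the $A_i$ are rational symmetric matrices. A bounded spectrahedron with
diagonal matrices is a polytope given by inequalities. We always assume that
$S$ is \emph{well-bounded}: the input includes a rational point $v_0$ and
rational radii $r,R>0$ with $B(v_0,r)\subseteq S\subseteq B(v_0,R)$.

A \emph{projected spectrahedron} is the projection $K\subseteq\rea^n$ of such
an $S$ onto its first $n$ coordinates. When $S$ is a polytope, we call $K$ a
\emph{projected polytope}; this is a polytope given by an extended
formulation. The algorithm of~\cite{DFK} applies to all these bodies.

The problem \textsc{Volume} with gap $\gamma$ is to decide, given $K$ and a
rational $V>0$, whether $\vol K>\gamma V$ or $\vol K\le V$, under the promise
that one of the two holds. We write $\prP$ and $\prBPP$ for the classes of
promise problems solvable in deterministic and in bounded-error randomized
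polynomial time.

\subsection{Volume and Randomized Computation}

Our main result is the following.

\begin{theorem}\label{thm:main}
Fix $\delta\in(0,1)$ and a gap $\gamma(n)$ with
$2\le\gamma(n)\le\exp(n^{1-\delta})$.
\begin{enumerate}
\item For projected spectrahedra, \textsc{Volume} is $\prBPP$-complete under
deterministic polynomial-time many-one reductions.
\item For projected polytopes, \textsc{Volume} is $\prBPP$-complete under
deterministic many-one reductions that take time $L^{O(\log L/\log\log L)}$ on
inputs of length $L$.
\end{enumerate}
\end{theorem}

Call $\widehat V$ a $\gamma$-approximation if
$\widehat V\le\vol K\le\gamma\widehat V$.

\begin{corollary}\label{cor:equiv}
The following are equivalent.
\begin{enumerate}
\item $\prBPP=\prP$.
\item The volume of a projected spectrahedron has a deterministic
$(1+\eps)$-approximation in time polynomial in the input length and $1/\eps$.
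\item For some $\delta\in(0,1)$, it has a deterministic polynomial-time
$\exp(n^{1-\delta})$-approximation.
\end{enumerate}
For projected polytopes, the same equivalence holds with deterministic
quasi-polynomial time in all three statements. In both cases, the statements
imply $\mathsf{NEXP}\not\subseteq\mathsf{P/poly}$.
\end{corollary}

Our reduction needs the projection. We prove no hardness for the volume of a
polytope given directly by its facets or by its vertices. For the mean width,
however, the projection can be dropped. Up to a factor depending only on $N$,
the mean width of $S$ is $W(S):=\av_g\max_{v\in S}g^\top v$, where $g$ is a
standard Gaussian vector.

\begin{theorem}\label{thm:width}
Given a well-bounded spectrahedron $S$, a rational $V>0$, and $1/\eps$ in
unary, distinguishing $W(S)>(1+\eps)V$ from $W(S)\le V$ is $\prBPP$-complete
under deterministic polynomial-time reductions. For polytopes given by
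inequalities, it is complete under the reductions of
Theorem~\ref{thm:main}(2).
\end{theorem}

The construction also limits how quickly one can sample in parallel.

\begin{theorem}\label{thm:sampling}
Given a Boolean circuit $C$ with $s$ wires and an input $x$, one can compute
in logarithmic space a spectrahedron $S$ with
$B(0,r)\subseteq S\subseteq B(0,R)$ and $R/r=s^{O(1)}$ that has the following
property. With probability at least $0.99$, the first coordinate of a uniform
point of $S$ is within $1/4$ of $(-1)^{C(x)}$.
\end{theorem}

Thus, unless $\mathsf P$ is contained in randomized $\mathsf{NC}$, no walk
whose steps are computable in randomized $\mathsf{NC}$ mixes from the origin
in polylogarithmically many steps on all such spectrahedra.

Theorem~\ref{thm:main} follows from two lemmas. Throughout, $C$ is a circuit
with wires $w_1,\dots,w_s$, where $s\ge16$. The first $k<s$ wires are the
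inputs, each later wire is a function of two earlier ones, and $w_s$ is the
output. Let $p(C)$ be the fraction of inputs that $C$ accepts.

\begin{lemma}\label{lem:robust}
In time $s^{O(1)}$, one can compute a well-bounded spectrahedron
$S_C\subseteq[-1,1]^{N_0}$ with the following properties. For a point
$\mu\in S_C$, call its first $k+1$ coordinates $\mu_0,\dots,\mu_k$, and put
$y_i:=(1-\mu_i)/2$ and $y:=(y_1,\dots,y_k)$. For every $x\in\{0,1\}^k$,
\begin{enumerate}
\item[(a)] some point of $S_C$ has $y=x$ and $y_0=C(x)$;
\item[(b)] every point of $S_C$ has
$|y_0-C(x)|\le\norm{y-x}_1+\frac1{100}$.
\end{enumerate}
A polytope with these properties can be computed in time
$s^{O(\log s/\log\log s)}$.
\end{lemma}

\begin{lemma}\label{lem:volume}
From $S_C$ as above, one can compute in polynomial time a projected
spectrahedron $K\subseteq\rea^{k+1}$ and rationals $Z>0$ and
$c\in[1,51k^2]$ such that
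\[
\big|\vol(K)/Z-c-p(C)\big|\le0.02 .
\]
If $S_C$ is a polytope, then $K$ is a projected polytope.
\end{lemma}

The work lies in Lemma~\ref{lem:robust}. The usual linear program for a
circuit~\cite{Valiant,Yannakakis} is exact on Boolean inputs, but an error can
double at each level. It satisfies (b) only with an exponentially large
multiple of $\norm{y-x}_1$, and the effect of $C$ on the volume is then too
small to detect. Hrube\v{s}~\cite{Hrubes} studied the relation between
inequalities of this type and circuit size.

We avoid the doubling by following a hash of the whole computation. Two wrong
wires are almost no more likely to spoil the hash than one. The use of
low-degree extensions~\cite{BFLS} for this purpose comes from refereed
games~\cite{FK} and no-signaling proofs~\cite{KRR}. The closest earlier result
is that of Kalai, Raz and Regev~\cite{KRRegev}, who showed that approximate
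linear programming over a fixed polytope is $\mathsf P$-hard under
quasi-polynomial reductions. The polytope in Lemma~\ref{lem:robust} is a
direct implementation of these ideas.

To reach polynomial size, we hash with walks on an expander~\cite{AKS}, and
show that a constant level of the sum-of-squares hierarchy certifies an
inverse-polynomial collision probability. Sum-of-squares analyses of expander
walks have also been used in list decoding~\cite{AJQST}.

\section{From acceptance probabilities to volumes}

In this section, we prove Lemma~\ref{lem:volume} and deduce
Theorem~\ref{thm:main}. The body is the region under the graph of a concave
function. On most of its domain, this function is an explicit term plus the
value of $C$ at the nearest vertex of the cube, up to a small error.

\begin{proofof}{Lemma~\ref{lem:volume}}
Let $T:=50k$ and $U:=[-T,T+1]^k$. For $u\in U$, let $\Delta(u)\le kT$ be the
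$\ell_1$-distance from $u$ to $[0,1]^k$. Define
\begin{align*}
\varphi(u)&:=\max_{\mu\in S_C}\big(y_0-\norm{u-y}_1\big),\\
K&:=\{(u,z):u\in U,\ -kT-1\le z\le\varphi(u)\}.
\end{align*}
By (a) and convexity, $y$ ranges over exactly $[0,1]^k$. Since $y_0\in[0,1]$,
we get
\begin{equation}\label{eq:crude}
0\le\varphi(u)+\Delta(u)\le1 .
\end{equation}
Suppose that no coordinate of $u$ lies in $(0,1)$, and let $x$ be the nearest
vertex of the cube. Then $\norm{u-y}_1=\Delta(u)+\norm{y-x}_1$ for every
$y\in[0,1]^k$. Hence (a) and (b) give
\begin{equation}\label{eq:sharp}
C(x)\le\varphi(u)+\Delta(u)\le C(x)+0.01 .
\end{equation}

Now let $u$ be uniform in $U$. Some coordinate lies in $(0,1)$ with
probability at most $k/(2T+1)\le0.01$. Conditioned on the opposite event, $x$
is uniform in $\{0,1\}^k$. By \eqref{eq:crude} and \eqref{eq:sharp},
$\av[\varphi+\Delta]$ is within $0.02$ of $p(C)$. Also,
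$\av\Delta=kT^2/(2T+1)$ and $\varphi\ge-kT$. Therefore
$\vol K=Z\,(c+\av[\varphi+\Delta])$, where
\[
Z:=(2T+1)^k,\qquad c:=kT+1-\frac{kT^2}{2T+1}\in[1,51k^2].
\]

It remains to describe $K$. It is the projection of the set of $(u,z,b,\mu)$
with $u\in U$, $\mu\in S_C$, and
\[
|u_i-y_i|\le b_i\quad(i\le k),\qquad -kT-1\le z\le y_0-\sum_{i=1}^kb_i .
\]
All the added constraints are linear, and every coordinate is $O(k^2)$ in
absolute value. For any $\mu\in S_C$, the constraints hold whenever each
coordinate of $(u,z,b)$ is within $1/(2k+2)$ of $u=0$, $z=-2k-1$,
$b=(2,\dots,2)$. Together with the inner ball of $S_C$, this gives an explicit
inner ball.
\end{proofof}

\begin{proofof}{Theorem~\ref{thm:main}}
Membership in $\prBPP$ follows from Fact~\ref{fact:upper} in the appendix.

For hardness, fix the input of a randomized polynomial-time algorithm, and
write the algorithm as a circuit $C$ in its random bits. We must distinguish
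$p(C)\ge2/3$ from $p(C)\le1/3$. Apply Lemmas~\ref{lem:robust}
and~\ref{lem:volume}, and set $V_0:=Z(c+0.36)$. If $p(C)\le1/3$, then
$\vol K\le V_0$. If $p(C)\ge2/3$, then
\[
\frac{\vol K}{V_0}\ge\frac{c+0.64}{c+0.36}\ge1+\frac1{200k^2}
>\exp\Big(\frac1{400k^2}\Big).
\]
Take the Cartesian power $K^M$ with $M:=(800k^3)^{\lceil1/\delta\rceil}$, and
the threshold $V:=V_0^M$. This is a body of the same type, in dimension
$n=M(k+1)$, and its description is only polynomially longer. The gap exceeds
\[
\exp\Big(\frac{M}{400k^2}\Big)\ge\exp\Big(\frac{n}{800k^3}\Big)
\ge\exp(n^{1-\delta}).
\]
The running time is polynomial in that of Lemma~\ref{lem:robust}.
\end{proofof}

\begin{proofof}{Corollary~\ref{cor:equiv}}
By Fact~\ref{fact:upper}, \textsc{Volume} with gap $1+\eps$ and $1/\eps$ in
unary is in $\prBPP$. The inner and outer balls bound $\log\vol K$ on both
sides, so binary search shows that (1) implies (2). Clearly (2) implies (3). A
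$\gamma$-approximation decides \textsc{Volume} with gap $\gamma$, so (3)
implies (1) by Theorem~\ref{thm:main}.

Quasi-polynomial bounds are closed under composition, so the same argument
applies to projected polytopes. Finally, a deterministic algorithm that
approximates $p(C)$ in time $2^{s^{o(1)}}$ implies
$\mathsf{NEXP}\not\subseteq\mathsf{P/poly}$, by a theorem of Impagliazzo,
Kabanets and Wigderson~\cite{IKW}.
\end{proofof}

\section{A relaxation that does not amplify errors}\label{sec:robust}

In this section, we prove Lemma~\ref{lem:robust}. We first write down a
redundant record of the computation of $C$, with tests that check it locally.
We then take a constant level of the Sherali--Adams~\cite{SA} or the
Lasserre~\cite{Lasserre} relaxation of these tests. We call the two versions
the \emph{linear case} and the \emph{semidefinite case}.

\subsection{Variables and Tests}

With logarithms to base two, set
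\[
h:=\big\lceil\sqrt{\log s}\,\big\rceil,\qquad
d:=\Big\lceil\frac{\log s}{\log h}\Big\rceil,\qquad
\beta:=\frac1{600s},\qquad
\eta:=\frac{\beta^2}{80d}.
\]
Let $q$ be the least power of $4$ that is at least $2dh/\beta$ in the linear
case, and at least $3dh$ in the semidefinite case. Let $\F$ be the field with
$q$ elements, and let $\Tr:\F\to\F_2$ be its trace map.

Fix $H\subseteq\F$ of size $h$ and distinct points $a_1,\dots,a_s\in H^d$. Let
$L_j$ be the polynomial, of degree less than $h$ in each variable, that is $1$
at $a_j$ and $0$ on the rest of $H^d$. We encode the first $t$ wires by
\[
P_t:=\sum_{j\le t}w_jL_j\qquad(0\le t\le s).
\]

Each quantity below is a separate \emph{variable}, which ranges over a vector
space over $\F_2$. Each \emph{test} involves at most three variables.

\begin{enumerate}
\item \emph{Wires.} The variables are $w_1,\dots,w_s$. For every gate, a test
checks that the gate is evaluated correctly.

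\item \emph{Points and lines.} For each $t$, there is a variable
$P_t(a)\in\F$ for every $a\in\F^d$. There is also a variable $P_t|_\lambda$
for every axis-parallel line $\lambda$, which ranges over the univariate
polynomials of degree less than $h$. The tests are $P_t(a_j)=w_j$ for
$j\le t$, and $P_t|_\lambda(a)=P_t(a)$ for $a\in\lambda$.

\item \emph{Bits and walks} (semidefinite case only). For each $t$ and each
$b=(a,c)\in\F^d\times\F$, there is a bit $B_t(b)$, with the test
$B_t(b)=\Tr(cP_t(a))$.

Since $q^{d+1}$ is a square, a constant power of the Margulis--Gabber--Galil
graph~\cite[Section 8]{HLW} gives an explicit undirected multigraph on
$\F^{d+1}$. It is regular of constant degree, and the nontrivial eigenvalues
of its transition matrix $A$ have absolute value at most $1/10$. Let $\ell$ be
the least integer with $0.84^{\ell-1}\le\beta^2/2$.

For each walk $\pi$ with $i\le\ell$ vertices, there is a variable
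$B_t(\pi)\in\F_2^i$ that lists the bits along $\pi$. Walks that use different
parallel edges are distinct, and for $i=1$ the variable is the bit itself.
Whenever $\pi b$ extends $\pi$ by an edge to $b$, we test that
$B_t(\pi b)=(B_t(\pi),B_t(b))$.

\item \emph{Hashes.} In the linear case, let $\calR:=\F^d$ and write
$\Phi_t(\rho)$ for the variable $P_t(\rho)$. In the semidefinite case, let
$\calR$ be the set of walks with $\ell$ vertices and write $\Phi_t(\rho)$ for
$B_t(\rho)$. In both cases, the intended value of $\Phi_t(\rho)$ is
$\sum_{j\le t}w_j\kappa_j(\rho)$, for constants $\kappa_j(\rho)$ determined by
$L_j$. We test that
\[
\Phi_0(\rho)=0,\qquad\Phi_t(\rho)=\Phi_{t-1}(\rho)+w_t\kappa_t(\rho).
\]
\end{enumerate}

Every input $x\in\{0,1\}^k$ determines an \emph{honest assignment}, in which
each variable has its intended value. This assignment passes all the tests.

We now count the pairs consisting of a variable and one of its values. We have
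$d,h=O(\log s/\log\log s)$ and $\ell=O(\log s)$. In the semidefinite case, the
count is $s\,q^{O(d+h)}2^{O(\ell)}=s^{O(1)}$, because
$\log q=O(\log\log s)$. In the linear case, it is
$s\,q^{O(d+h)}=s^{O(\log s/\log\log s)}$.

\subsection{The Convex Set}

Let $J_i$ be the span of the real functions on assignments that depend on at
most $i$ variables. The $\pm1$-valued characters that depend on at most $i$
variables form a basis of $J_i$. A linear functional $\pE$ on $J_{10}$ with
$\pE1=1$ is therefore given by a vector $\mu\in\rea^{N_0}$, with one
coordinate $\mu_\chi=\pE\chi$ for each nonconstant character $\chi$ in this
basis. Here $N_0$ is polynomial in the count above.

Let $\calP$ be the set of $\mu$ that satisfy the following conditions.
\begin{enumerate}
\item[(P1)] $\pE f\ge0$ for every nonnegative function $f$ of at most ten
variables.
\item[(P2)] In the semidefinite case, $\pE p^2\ge0$ for every $p\in J_5$.
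\end{enumerate}
It suffices to impose (P1) on the indicators of partial assignments. Each of
these gives an inequality of the form $1+\sum\pm\mu_\chi\ge0$. Condition (P2)
says that the matrix $(\pE[\chi\chi'])$, indexed by the characters in $J_5$,
is positive semidefinite. This matrix has unit diagonal, and its other entries
are coordinates of $\mu$. By diagonal dominance and (P1),
\begin{equation}\label{eq:round}
[-1/N_0,\,1/N_0]^{N_0}\subseteq\calP\subseteq[-1,1]^{N_0}.
\end{equation}

Let $\mathrm{fail}_\tau$ be the indicator that the test $\tau$ fails. We
define
\[
S_C:=\{\mu\in\calP:\ \pE\,\mathrm{fail}_\tau\le\eta\ \text{ for every test }\tau\}.
\]
Its first $k+1$ coordinates are those of the characters
$(-1)^{w_s},(-1)^{w_1},\dots,(-1)^{w_k}$. Thus $y_0=\pE w_s$ and
$y_i=\pE w_i$ for $1\le i\le k$.

The constraints of $S_C$ can be listed within the time bounds of
Lemma~\ref{lem:robust}. In the semidefinite case, logarithmic space suffices.
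Indeed, variables, values and characters have names of $O(\log s)$ bits, tests
can be evaluated in that space, and each coefficient is an average over
polynomially many partial assignments.

We will use two rules for calculating with $\pE$.

\begin{fact}\label{fact:rules}
Let $\mu\in S_C$.
\begin{enumerate}
\item[(i)] In the semidefinite case, $\pE[fp^2]\ge0$ for every $p\in J_1$ and
every nonnegative function $f$ of at most four variables.
\item[(ii)] Let $\psi$ be a convex combination of $[0,1]$-valued functions,
each of at most three variables. Let $f,f'$ be functions of the variables in
one test. If $f-f'\le1$ always, and $f\le f'$ when the test passes, then
$\pE[\psi f]\le\pE[\psi f']+\eta$.
\end{enumerate}
\end{fact}

\begin{proofof}{Fact~\ref{fact:rules}}
For (i), apply (P2) to $\sqrt f\,p\in J_5$. For (ii), each function $\psi_0$
in the combination satisfies $\psi_0(f-f')\le\mathrm{fail}_\tau$ pointwise,
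where $\tau$ is the test. This inequality involves at most six variables, so
(P1) applies.
\end{proofof}

\subsection{Following the Hash Through the Circuit}

For the rest of this section, fix $x\in\{0,1\}^k$ and $\mu\in S_C$. For a
variable $v$, let $e[v]$ be the indicator that $v$ differs from its value in
the honest assignment for $x$. Write $\bar e[v]:=1-e[v]$ and $e_j:=e[w_j]$.
Each of these is a function of one variable. We use $\avg$ for a uniform
average over a finite set.

The next proposition says that, as seen by $\pE$, a wrong wire spoils almost
every hash that includes it.

\begin{proposition}\label{prop:collision}
For $1\le j\le t\le s$,
\[
\pE\Big[e_j\avg_{\rho\in\calR}\bar e[\Phi_t(\rho)]\Big]\le\beta .
\]
\end{proposition}

We first show that this implies the lemma.

\begin{proofof}{Lemma~\ref{lem:robust}}
Evaluation at the honest assignment for $x$ defines a point
$\mu^x\in S_C$, which proves (a). Since $\pE\,\mathrm{fail}_\tau\le1$ on
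$\calP$, the set $S_C$ contains $(1-\eta)\mu^{0}+\eta\calP$, where $\mu^0$
corresponds to the all-zero input. By \eqref{eq:round}, $S_C$ is well-bounded,
with inner radius $\eta/N_0$.

To prove (b), let $D_t:=\pE\avg_\rho e[\Phi_t(\rho)]$. We have $D_0\le\eta$.
When the test that updates the hash passes,
\[
e[\Phi_t(\rho)]\le e[\Phi_{t-1}(\rho)]+e_t\,\bar e[\Phi_{t-1}(\rho)].
\]
Hence Fact~\ref{fact:rules}(ii) gives
\begin{equation}\label{eq:step}
D_t\le D_{t-1}+\pE\Big[e_t\avg_\rho\bar e[\Phi_{t-1}(\rho)]\Big]+\eta .
\end{equation}
For $t\le k$, the middle term is at most $\pE e_t=|y_t-x_t|$. For $t>k$, let
$i,j<t$ be the wires that feed gate $t$. When its test passes,
$e_t\le e_i+e_j$. By Fact~\ref{fact:rules}(ii) and
Proposition~\ref{prop:collision} at time $t-1$, the middle term is then at
most $2\beta+\eta$. Summing \eqref{eq:step} over $t$,
\[
D_s\le\norm{y-x}_1+\eta+2s(\beta+\eta).
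\]
Applying (P1) and Proposition~\ref{prop:collision} once more, with $j=t=s$, we
obtain
\[
|y_0-C(x)|=\pE e_s\le D_s+\beta\le\norm{y-x}_1+(2s+1)(\beta+\eta).
\]
The last term is at most $6s\beta=1/100$.
\end{proofof}

The proof of Proposition~\ref{prop:collision} starts from the distance of the
polynomial encoding. In the semidefinite case, we need this bound to remain
valid after multiplication by a square.

\begin{proposition}\label{prop:distance}
Let $1\le j\le t\le s$ and $\psi:=e_jp^2$. In the linear case, take $p=1$. In
the semidefinite case, let $p$ be any convex combination of $[0,1]$-valued
functions of one variable each. Then
\[
\pE\Big[\psi\avg_{a\in\F^d}e[P_t(a)]\Big]
\ge\Big(1-\frac{dh}q\Big)\pE\psi-(2d+1)\eta .
\]
\end{proposition}

\begin{proofof}{Proposition~\ref{prop:distance}}
The function $\psi$ meets the condition of Fact~\ref{fact:rules}(ii), and
$0\le\pE\psi\le1$. Let $F(a):=\pE\big[\psi\,e[P_t(a)]\big]$. Since
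$\psi e_j=\psi$, the test $P_t(a_j)=w_j$ gives $F(a_j)\ge\pE\psi-\eta$.

Fix an axis-parallel line $\lambda$. For $a\in\lambda$, let $e_{\lambda,a}$ be
the indicator that the polynomial $P_t|_\lambda$ and the honest one take
different values at $a$. The test for $\lambda$ and $a$ gives
$|F(a)-\pE[\psi e_{\lambda,a}]|\le\eta$. Distinct polynomials of degree less
than $h$ agree at fewer than $h$ points. Thus, pointwise,
\[
\avg_{a'\in\lambda}e_{\lambda,a'}\ge(1-h/q)\,e_{\lambda,a}.
\]
Both sides depend only on the variable $P_t|_\lambda$. By (P1), we may
multiply by $\psi$ and apply $\pE$, which gives
\[
\avg_{a'\in\lambda}F(a')\ge(1-h/q)F(a)-2\eta .
\]
Start at $a_j$, and replace its $d$ coordinates, one at a time, by uniform
elements of $\F$. Applying the last inequality at each step yields
\[
\avg_{a\in\F^d}F(a)\ge(1-h/q)^d\big(\pE\psi-\eta\big)-2d\eta .
\]
The claim follows from $(1-h/q)^d\ge1-dh/q$.
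\end{proofof}

\begin{proofof}{Proposition~\ref{prop:collision}}
In the linear case, Proposition~\ref{prop:distance} bounds the quantity in
question by $dh/q+(2d+1)\eta\le\beta$.

Now consider the semidefinite case, and write $z_\pi:=\bar e[B_t(\pi)]$. For
nonzero $\xi\in\F$, exactly half of the $c\in\F$ have $\Tr(c\xi)=1$. Let
$\psi$ be as in Proposition~\ref{prop:distance}. Using the tests on the bits
and $dh/q\le1/3$, we get
\[
\pE\Big[\psi\avg_b(1-z_b)\Big]
\ge\frac12\Big(\frac23\pE\psi-(2d+1)\eta\Big)-\eta .
\]
Consequently,
\begin{equation}\label{eq:bits}
\pE\Big[\psi\avg_bz_b\Big]\le\frac23\,\pE\psi+(d+2)\eta .
\end{equation}

Let $f_i(b)\in J_1$ be the average of $z_\pi$ over the walks $\pi$ with $i$
vertices that end at $b$. Define
\[
\bar f_i:=\avg_bf_i(b),\qquad Q_i:=\pE\Big[e_j\avg_bf_i(b)^2\Big].
\]
By (P1), $Q_1\le1$. We will show that $Q_i$ decays geometrically.

Let $i<\ell$, and let $\pi b$ and $\pi'b$ be walks with $i+1$ vertices. When
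the test for $\pi b$ passes, $z_{\pi b}=z_\pi z_b$, and likewise for $\pi'b$.
Two applications of Fact~\ref{fact:rules}(ii) give
\[
\pE[e_jz_{\pi b}z_{\pi'b}]\le\pE[e_jz_bz_\pi z_{\pi'}]+2\eta .
\]
Average over the two walks, and then over $b$. Since the graph is regular and
undirected, this gives
\begin{equation}\label{eq:walk}
Q_{i+1}\le\pE\Big[e_j\avg_bz_b\,(Af_i)(b)^2\Big]+2\eta .
\end{equation}

Write $(Af_i)(b)=\bar f_i+r_b$, where $r_b\in J_1$. We have the identity
\[
\frac98z_b\bar f_i^{\,2}+9r_b^2-z_b(\bar f_i+r_b)^2
=\frac18z_b(\bar f_i-8r_b)^2+9(1-z_b)r_b^2 .
\]
Multiply it by $e_j$ and apply Fact~\ref{fact:rules}(i) to the right-hand
side. Together with \eqref{eq:walk}, this shows
\begin{equation}\label{eq:split}
Q_{i+1}\le\frac98\,\pE\Big[e_j\bar f_i^{\,2}\avg_bz_b\Big]
+9\,\pE\Big[e_j\avg_br_b^2\Big]+2\eta .
\end{equation}
The two expressions
\[
\avg_bf_i(b)^2-\bar f_i^{\,2}
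\qquad\text{and}\qquad
\frac1{100}\avg_bf_i(b)^2-\avg_br_b^2
\]
are positive semidefinite quadratic forms in the vector $(f_i(b))_b$. For the
second, this is the eigenvalue bound on $A$. Hence both are sums of squares of
elements of $J_1$, and Fact~\ref{fact:rules}(i) gives
\begin{equation}\label{eq:forms}
\pE[e_j\bar f_i^{\,2}]\le Q_i,\qquad
\pE\Big[e_j\avg_br_b^2\Big]\le\frac{Q_i}{100}.
\end{equation}
We now use \eqref{eq:bits} with $\psi=e_j\bar f_i^{\,2}$ in \eqref{eq:split},
followed by \eqref{eq:forms}:
\[
Q_{i+1}\le\frac98\Big(\frac23Q_i+(d+2)\eta\Big)+\frac9{100}Q_i+2\eta
\le0.84\,Q_i+6d\eta .
\]
It follows that $Q_\ell\le0.84^{\ell-1}+40d\eta\le\beta^2$.

The quantity we must bound is $\theta:=\pE[e_j\bar f_\ell]$. Applying (P2) to
$e_j\bar f_\ell-\theta$, and using $e_j^2=e_j$, we get
$\theta^2\le\pE[e_j\bar f_\ell^{\,2}]$. The first inequality in
\eqref{eq:forms} also holds for $i=\ell$, so $\theta^2\le Q_\ell\le\beta^2$.
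\end{proofof}

\section{Mean width and parallel sampling}

In this section, we prove the two results that concern bodies without a
projection. For the first, we shrink the auxiliary coordinates until they
hardly affect the width.

\begin{proofof}{Theorem~\ref{thm:width}}
Membership in $\prBPP$ is again Fact~\ref{fact:upper}. For hardness, let $C_0$
be a circuit with $k-1$ inputs, and apply Lemma~\ref{lem:robust} to
$C(x):=x_1\wedge C_0(x_2,\dots,x_k)$. Put $\sigma:=1/(100k)$ and
$\zeta:=\sigma/(300N_0)$. Let $S$ be the image of $S_C$ under
\[
\mu\mapsto(y_1+\sigma y_0,\ y_2,\dots,y_k,\ \zeta\mu'),
\]
where $\mu'$ lists all coordinates other than $\mu_1,\dots,\mu_k$. This affine
map is invertible, so $S$ is a well-bounded spectrahedron. It is a polytope if
$S_C$ is one. Let $S'$ be the projection of $S$ onto its first $k$
coordinates. Then $0\le W(S)-W(S')\le\zeta N_0$.

For $g\in\rea^k$ with no zero coordinate, let $x_i$ be the indicator that
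$g_i>0$. The support function of $S'$ at $g$ is $g^\top x+\sigma\theta(g)$,
where
\[
\theta(g):=\max_{\mu\in S_C}
\Big(g_1y_0-\frac1\sigma\sum_{i=1}^k|g_i|\,|y_i-x_i|\Big).
\]
If $g_1<0$, then $C(x)=0$, and (a) gives $\theta(g)=0$. If $g_1>0$, then
$g_1C(x)\le\theta(g)\le g_1$. If, in addition, $|g_i|\ge\sigma g_1$ for all
$i$, then (b) gives $\theta(g)\le g_1(C(x)+0.01)$.

Let $g$ be standard Gaussian. Given $g_1>0$, the additional condition fails
with probability at most $k\sigma g_1\sqrt{2/\pi}$. We also have
$\av\max(g_1,0)=1/\sqrt{2\pi}$ and $\av\max(g_1,0)^2=1/2$. Thus
\[
p(C_0)\le\sqrt{2\pi}\,\av\theta\le p(C_0)+0.01+k\sigma .
\]
Since $\av g^\top x=k/\sqrt{2\pi}$, we conclude that
\[
k+\sigma p(C_0)\le\sqrt{2\pi}\,W(S)\le k+\sigma\big(p(C_0)+0.03\big).
\]
The cases $p(C_0)\ge2/3$ and $p(C_0)\le1/3$ are therefore separated by a
factor $1+\Omega(1/k^2)$, at a threshold that is easy to compute.
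\end{proofof}

\begin{proofof}{Theorem~\ref{thm:sampling}}
Take the set $\calP$ from the semidefinite case of Section~\ref{sec:robust},
and define
\[
G(\mu):=\frac1\eta\sum_\tau\pE\,\mathrm{fail}_\tau+10\norm{y-x}_1 .
\]
Since $x$ is Boolean, $G$ is affine on $\calP$. There it satisfies
$0\le G\le\Gamma$, for an explicit positive integer $\Gamma=s^{O(1)}$, and
$G(\mu^x)=0$. If $G(\mu)\le1$, then $\mu\in S_C$, and (b) gives
$|y_0-C(x)|\le0.11$. Equivalently, $|\mu_0-(-1)^{C(x)}|\le0.22$.

With $M:=4\Gamma(2\Gamma N_0+5)$, let
\[
S:=\{(\mu,z)\in\calP\times\rea^M:\ |z_i|\le2\Gamma-G(\mu)\ \text{ for all }i\}.
\]
Its description is computable in logarithmic space. By \eqref{eq:round}, it
contains $B(0,1/N_0)$ and lies in a ball of radius $s^{O(1)}$ around the
origin.

For a uniform point of $S$, the density of $\mu$ on $\calP$ is proportional to
$(2\Gamma-G)^M$. We have $G\le1/2$ on the subset
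$\mu^x+(\calP-\mu^x)/(2\Gamma)$ of $\calP$, whose volume is
$(2\Gamma)^{-N_0}\vol\calP$. Hence the probability that $G>1$ is at most
\[
(2\Gamma)^{N_0}\Big(\frac{2\Gamma-1}{2\Gamma-1/2}\Big)^M
\le\exp\Big(2\Gamma N_0-\frac M{4\Gamma}\Big)=e^{-5}<0.01 .
\]
\end{proofof}

\appendix

\section{The randomized algorithms}

\begin{fact}\label{fact:upper}
The volume of a projected spectrahedron, and the width $W(S)$ of a
well-bounded spectrahedron, can be estimated within a factor $1+\eps$, with
probability at least $3/4$, in time polynomial in the input length and
$1/\eps$.
\end{fact}

\begin{proofof}{Fact~\ref{fact:upper}}
Membership of a rational point in $S$ can be decided by Gaussian elimination.
For a convex body with given inner and outer balls, weak membership and weak
linear optimization are polynomial-time equivalent~\cite[Chapter 4]{GLS}. We
can therefore optimize over $S$, and hence over its projection $K$, to any
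given number of bits. The body $K$ inherits the two balls, so it has a
polynomial-time weak membership oracle. The algorithm of~\cite{DFK} estimates
the volume of any such body within the stated time.

For the width, let $Y(g):=\max_{v\in S}g^\top(v-v_0)$ and
$R_S:=\max_{v\in S}\norm{v-v_0}_2$. The set $S$ contains a segment of length
$R_S$, so $W(S)=\av Y\ge R_S/\sqrt{2\pi}$. The function $Y$ is
$R_S$-Lipschitz, so its variance is at most $R_S^2$ by the Gaussian
Poincar\'e inequality. It therefore suffices to average $O(1/\eps^2)$
independent values of $Y$, each computed to polynomially many bits.
\end{proofof}

\end{document}
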